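# Realization spaces of maxoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maxoid is the conditional independence (CI) model which $C^*$-separation assigns to a weighted DAG. The generic weight matrices with a given maxoid are known to form a convex cone. We ask what the set of all weight matrices with a given maxoid can look like, and answer with a universality theorem: every inclusion-reversing labeling of the faces of a rational polyhedral cone is reproduced by the maxoids of a complete DAG. Hence these realization spaces have arbitrary homotopy types, every finite bounded poset is an interval in a maxoid poset, and it is PSPACE-complete to decide whether two weight matrices can be deformed into each other without changing the maxoid. All maxoids in the construction are exact CI structures of max-linear Bayesian networks.

## 1. Introduction

Constraint-based causal discovery identifies a model only up to the conditional independence statements which it satisfies. It is therefore important to understand the set of all models which share these statements. For classical Bayesian networks, Chickering [8] showed that any two Markov equivalent directed acyclic graphs (DAGs) are joined by a short sequence of edge reversals inside their equivalence class. This paper studies the corresponding sets for *max-linear Bayesian networks* (MLBNs), where the CI structure also depends on continuous parameters.

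An MLBN [9] on a DAG $\mathcal G=(V,E)$ with weight matrix $C\in\mathbb R^E$ is, in logarithmic coordinates, the solution of
$$X_j=\max\Big(Z_j,\ \max_{i\in\mathrm{pa}(j)}(c_{ij}+X_i)\Big),\tag{1.1}$$
where the innovations $Z_j$ are independent. Améndola, Klüppelberg, Lauritzen and Tran [2] introduced $C^*$-separation to read CI statements off the weighted graph. Boege, Ferry, Hollering and Nowell [6] call the resulting set of statements $\mathcal M(C)$ a *maxoid*. They show that the generic matrices with a given maxoid form an open convex cone, that the closures of these cones form a complete fan $\mathcal F_{\mathcal G}$, and that the map $\Phi$ from cones to maxoids reverses inclusions. They also observe that $\Phi$ need not be injective, and they compute its image, the *maxoid poset*, for the complete DAG on four nodes. In that case it is a lattice.

We ask what the fibers of $\Phi$ are. In other words, *which sets occur as the realization space*
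$$\mathcal R(M):=\{C\in\mathbb R^E:\mathcal M(C)=M\}$$
*of a maxoid $M$?*

We first prove that $\mathcal R(M)$ always lies in a single closed cone of $\mathcal F_{\mathcal G}$. It is thus a level set of an inclusion-reversing map on the faces of a rational polyhedral cone. Our main result is that there is no further restriction. Let $K_n$ be the complete topologically ordered DAG on $n$ nodes.

**Theorem.** *Let $P\subseteq\mathbb R^d$ be a full-dimensional rational polyhedral cone and $\varphi$ an inclusion-reversing surjection from its faces onto a poset $Q$. For $q\in Q$ let $P_q$ be the union of the relative interiors of the faces in $\varphi^{-1}(q)$. Then for some $n$ there are an isomorphism $q\mapsto M_q$ from $Q$ onto an interval in the maxoid poset of $K_n$, and a linear map which restricts, for every $q$, to a surjective homotopy equivalence $\mathcal R(M_q)\to P_q$ with convex fibers.*

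The construction behind this theorem is explicit and has the following consequences.

**Theorem.**
1. *Every nonempty finite simplicial complex is homotopy equivalent to the realization space of a maxoid.*
2. *Every finite poset with a least and a greatest element is an interval in a maxoid poset.*
3. *Given two rational weight matrices with the same maxoid, it is PSPACE-complete to decide whether they lie in the same connected component of its realization space. Computing the dimension of that space is NP-hard.*

Maxoids with non-convex realization spaces arise only from null sets of weights, so no generic faithfulness result applies to them. We prove separately that all maxoids in our construction are exact CI structures of MLBNs.

The first theorem is a piecewise linear analogue of Mnëv's universality theorem [12] and of the universal partition theorem [11] for oriented matroids. Like these results, it encodes addition by a von Staudt type construction, a method which Boege [5] applied to Gaussian CI models. The subdivision of weight space by optimal paths was studied by Tran [14], and the linear dependencies among path weights by Bodwin [7]. The sets of weights with prescribed optimal paths are convex. The new phenomenon here is that a maxoid can record that one of several ties between paths occurs, without recording which. Earlier work on Markov equivalence of MLBNs concerns unweighted graphs [4] or the recovery of the graph from $C^*$-separation [3]. See [1] for the tropical geometry of these models.

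Section 2 recalls $C^*$-separation, proves the general constraints on realization spaces and gives a non-convex example. Section 3 contains the construction, and Section 4 derives the two theorems above. Section 5 treats faithfulness, using a probabilistic lemma proved in Appendix A.

## 2. The Fibers of the Maxoid Map

Let $\mathcal G$ be a DAG on $V=[n]$, labeled so that edges point from smaller to larger nodes. The weight of a directed path is the sum of its edge weights. We write $c^*_{ij}$ for the largest weight of a path from $i$ to $j$, with $c^*_{ii}=0$, and $c^*_{ij}=-\infty$ if there is no path. A path attaining this maximum is *critical*. Let $\mathrm{Crit}(C)$ be the set of critical paths, and $I_C(i,j)$ the set of interior nodes of critical paths from $i$ to $j$.

Subpaths of critical paths are critical. A critical path remains critical when a subpath is replaced by another critical path with the same ends. We use both facts freely. The matrix $C$ is *generic* if all critical paths are unique, and a maxoid is *generic* if it has a generic realization.

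**Definition 2.1** ([2, 6]). For $L\subseteq V$, the *critical DAG* $\mathcal G^*_{C,L}$ contains the edge $i\to j$ if $\mathcal G$ has a directed path from $i$ to $j\neq i$ and $I_C(i,j)\cap L=\emptyset$. A *connecting path* between $i,j\notin L$ is a path in $\mathcal G^*_{C,L}$ which, up to exchanging $i$ and $j$, has one of the forms
$$i\to j,\qquad i\leftarrow p\to j,\qquad i\to\ell\leftarrow j,\qquad i\leftarrow p\to\ell\leftarrow j,\qquad i\leftarrow p\to\ell\leftarrow q\to j,$$
with *collider* $\ell\in L$ and $p,q\notin L$. The *maxoid* $\mathcal M(C)$ consists of the statements $[i\perp j\mid L]$ which have no connecting path.

Statements about sets of nodes are determined by these elementary ones, so we omit them. By [6, Theorem 3.1], the cones of $\mathcal F_{\mathcal G}$ are the sets $\{C':\mathrm{Crit}(C)\subseteq\mathrm{Crit}(C')\}$, and equality of the two sets of paths describes the relative interior. Two consequences of the definitions will be used repeatedly. First,
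$$\mathrm{Crit}(C)\subseteq \mathrm{Crit}(C')\implies\mathcal M(C)\subseteq\mathcal M(C').\tag{2.1}$$
Second, if $C$ and $C'$ lie in a common cone, then they share a critical path for every pair of nodes joined by a directed path. Therefore
$$\mathrm{Crit}\big((1-t)C+tC'\big)=\mathrm{Crit}(C)\cap\mathrm{Crit}(C')\qquad\text{for }0<t<1.\tag{2.2}$$

We begin with the information on critical paths which a maxoid always retains.

**Lemma 2.2.** *Let $Y\subseteq V$ be closed under taking parents, and let $\mathcal G$ have a directed path from $i\in Y$ to $j\notin Y$. Given $Y\setminus i$, the only possible connecting path between $i$ and $j$ is the edge $i\to j$. Hence $[i\perp j\mid Y\setminus i]\in\mathcal M(C)$ if and only if $I_C(i,j)\cap Y\ne\emptyset$.*

*Proof.* Every proper ancestor of $i$ is in the conditioning set. A collider would need two distinct ancestors outside the conditioning set, but only $i$ is available. ∎

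If there is a directed path from $i$ to $j\ne i$, put
$$\nu_C(i,j):=\min\big(I_C(i,j)\cup\{j\}\big).$$
By Lemma 2.2, the *prefix statement* $[i\perp j\mid\{1,\dots,h\}\setminus i]$ with $i\le h<j$ belongs to $\mathcal M(C)$ exactly when $\nu_C(i,j)\le h$. So $\mathcal M(C)$ determines $\nu_C$.

**Theorem 2.3.** *For every maxoid $M$ of $\mathcal G$, the space $\mathcal R(M)$ is a union of relative interiors of faces of a single maximal cone of $\mathcal F_{\mathcal G}$. If $M$ is generic, then $\mathcal R(M)$ is convex.*

*Proof.* Let $C\in\mathcal R(M)$. The smallest possible second node of a critical path from $i$ to $j$ is $\nu_C(i,j)$. Hence the lexicographically least critical path $\pi_{ij}$ is obtained from $i$ by iterating $u\mapsto\nu_C(u,j)$, and it depends only on $M$.

Replace each $c_{uv}$ by $c_{uv}-v\varepsilon^u$. Suppose that another critical path from $i$ to $j$ first deviates from $\pi_{ij}$ at $u$, going to $v'$ instead of $v<v'$. Its perturbed weight is then smaller by $(v'-v)\varepsilon^u+O(\varepsilon^{u+1})$. For small $\varepsilon>0$ the perturbed matrix is thus generic with critical paths $\pi_{ij}$. Its cone depends only on $M$ and contains $C$. Since $\mathcal M(C)$ depends only on $\mathrm{Crit}(C)$, the first claim follows.

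If $M=\mathcal M(C_0)$ with $C_0$ generic, then $\mathrm{Crit}(C_0)$ consists of the paths $\pi_{ij}$. Let $C''$ lie strictly between $C,C'\in\mathcal R(M)$. By (2.2), $\mathrm{Crit}(C_0)\subseteq\mathrm{Crit}(C'')\subseteq\mathrm{Crit}(C)$. Now (2.1) gives $\mathcal M(C'')=M$. ∎

Recall that $\mathcal G$ is *transitively reduced* if every edge is the only directed path between its ends.

**Proposition 2.4.** *The map $\Phi$ is injective if and only if $\mathcal G$ is transitively reduced. In that case (2.1) is an equivalence and all realization spaces are relatively open convex cones.*

*Proof.* Let $\mathcal G$ be transitively reduced and $\mathcal M(C)\subseteq\mathcal M(C')$. We show by induction on the length that every $C$-critical path $i\to a\to\dots\to j$ is $C'$-critical. This is clear if $a=j$. Otherwise apply Lemma 2.2 to the set $Y$ consisting of $a$ and its ancestors. Since $Y$ meets $I_C(i,j)$, it meets $I_{C'}(i,j)$. It can only do so in $a$, because there is no other path from $i$ to $a$. The part of the path after $a$ is $C'$-critical by induction, hence so is the whole path.

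Conversely, suppose that an edge $i\to j$ has a parallel path. Let $C=0$, and obtain $C'$ by setting $c'_{ij}=-1$. Rerouting through the parallel path shows that $I_C=I_{C'}$, although $\mathrm{Crit}(C)\neq\mathrm{Crit}(C')$. ∎

The next example contains the idea of our construction.

**Example 2.5.** On $K_6$, for $\alpha,\beta\in[0,1]$, set
$$c_{15}=c_{25}=c_{16}=-10,\qquad c_{45}=-3,\qquad c_{36}=-4-\alpha,\qquad c_{46}=-4-\beta,$$
and give all other edges weight $-4$. Then $I_C(1,5)=I_C(2,5)=\{4\}$. The set $I_C(1,6)$ consists of $2$, of $3$ if $\alpha=0$, and of $4$ if $\beta=0$. All other sets $I_C(i,j)$ are empty, so only three pairs can be separated.

For the pair $1,6$, the paths $1\to\ell\leftarrow\ell-1\to6$ show that only prefix statements can hold. These do not depend on $\alpha,\beta$.

A set $L$ separating $u\in\{1,2\}$ from $5$ must contain $4$. It then contains $3$ as well, because of $u\to4\leftarrow3\to5$. Given such an $L$, every connecting path ends in $6\leftarrow5$ with $6\in L$. For $u=2$ such a path exists whenever $6\in L$. For $u=1$ it also requires $I_C(1,6)\cap L=\emptyset$.

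So exactly one statement depends on the parameters:
$$[1\perp5\mid3,4,6]\in\mathcal M(C)\iff\min(\alpha,\beta)=0.$$
The parameters $(1,0)$ and $(0,1)$ give the same maxoid, and their midpoint gives a different one.

## 3. A Universal Family of Maxoids

Let $\lambda_{kt}$, for $k\in[m]$ and $t\in[r]$, be linear forms on $\mathbb R^d$ with integer coefficients, where $m,r\geq 1$. Define
$$F_k:=\min_{t\in[r]}\lambda_{kt},\qquad P:=\{\xi:F_k(\xi)\ge0\text{ for all }k\},\qquad J(\xi):=\{k:F_k(\xi)=0\}.$$
Order $\mathcal J:=\{J(\xi):\xi\in P\}$ by inclusion and put $P_J:=\{\xi\in P:J(\xi)=J\}$. The poset $\mathcal J$ has the greatest element $J(0)=[m]$. It has a least element $J_0$, attained on the relative interior of $P$.

**Theorem 3.1.** *There are a complete DAG $K_n=(V,E)$, maxoids $M_J$ of $K_n$ for $J\in\mathcal J$, a linear map $\rho:\mathbb R^E\to\mathbb R^d$ and a continuous map $s:P\to\mathbb R^E$ with $\rho\circ s=\mathrm{id}$, such that:*

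*(a) $J\mapsto M_J$ is an isomorphism from $\mathcal J$ onto an interval in the maxoid poset.*

*(b) $\rho(\mathcal R(M_J))=P_J$, and $s(P_J)$ is a deformation retract of $\mathcal R(M_J)$ with retraction $s\circ\rho$.*

*(c) The fibers of $\rho:\mathcal R(M_J)\to P_J$ are convex, and all have the same dimension $\delta$, which does not depend on $J$.*

*Moreover, $n$, $\delta$, $\rho$ and the value of $s$ at a rational point are computable in polynomial time.*

The rest of this section proves the theorem.

**Additions.** Put $\lambda_{k0}:=0$ and $\lambda_{k,r+1}:=\lambda_{kr}$. The repeated form is needed only in Section 5. Let $\tau$ be a new variable. Choose a list $\eta_1,\dots,\eta_D$ of linear forms in $(\xi,\tau)$ with the following properties:

- it starts with $\xi_1,\dots,\xi_d,\tau$;
- each later form is the sum or difference of two earlier ones;
- it contains $\eta_{i(k,t)}=\tau-\lambda_{kt}$ for all $k$ and $0\le t\le r+1$.

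Repeated doubling gives such a list of polynomial length. Record each step as a *relation* $\eta_i+\eta_j=\eta_l$. The solutions of these relations in $\mathbb R^D$ are exactly the vectors $\eta(\xi,\tau)$.

**Nodes.** The node set consists of a set $S$ of *left nodes*, a set $T$ of *right nodes* and $r+6$ further nodes, in the order
$$S<b<b'<a_0<a_1<\dots<a_{r+1}<z<z'<T.$$
The orders within $S$ and $T$ are arbitrary. Write $A:=\{a_0,\dots,a_{r+1}\}$ and $W:=\{b,b'\}\cup A$.

The *main nodes* are one left node $o$ and the following right nodes: $e_i$ and $e_i'$ for $i\in[D]$, a node $g_{ijl}$ for each relation, and $y_k$ for $k\in[m]$. We join them by *links*, each of which has a *type* $\{w,w'\}\subseteq W$. In the table, $t$ ranges over $0,\dots,r+1$.

| ends | type |
|---|---|
| $o,\ e_i$ | $\{b',a_t\}$ |
| $o,\ e_i'$ | $\{b,b'\}$ |
| $e_i,\ e_i'$ | $\{b,a_0\}$ |
| $e_i,\ g_{ijl}$ | $\{b,b'\}$ |
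| $e_l,\ g_{ijl}$ | $\{b,a_0\}$ |
| $e_j',\ g_{ijl}$ | $\{b',a_0\}$ |
| $e_{i(k,t)},\ y_k$ | $\{b,a_t\}$ |

Each link with ends $v,y'$ receives its own auxiliary nodes, and *tied pairs* of the same type as the link:

- If $v$ is a right node, add a left node $x$. The tied pairs are $(x,v)$ and $(x,y')$.
- If $v=o$, add a left node $x$ and a right node $y$. The tied pairs are $(o,y)$, $(x,y)$ and $(x,y')$.

This completes $S$ and $T$. Let $U\subseteq\mathbb R^E$ be the linear space defined by
$$c_{xw}+c_{wy}=c_{xw'}+c_{w'y}\qquad\text{for all tied pairs }(x,y)\text{ of type }\{w,w'\}.$$
For $y\in T$ and $w\in W$ put $H_y(w):=(c_{ow}+c_{wy})-(c_{ob}+c_{by})$, and put $H_o:=0$. Define
$$\rho(C):=\big(H_{e_1}(b'),\dots,H_{e_d}(b')\big).$$

**Lemma 3.2.** *For $C\in U$ and all $k,t$ we have $(c_{oa_0}+c_{a_0y_k})-(c_{oa_t}+c_{a_ty_k})=\lambda_{kt}(\rho(C))$.*

*Proof.* The equations of a link of type $\{w,w'\}$ imply that $H_v(w')-H_v(w)$ takes the same value at both of its ends $v$. Put $\theta_i:=H_{e_i}(b')$ and recall that $H_v(b)=0$.

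The first three rows of the table give $H_{e_i}(a_t)=\theta_i$, $H_{e'_i}(b')=0$ and $H_{e_i'}(a_0)=\theta_i$. For $g=g_{ijl}$, the next three give $H_g(b')=\theta_i$, $H_g(a_0)=\theta_l$ and $\theta_l-\theta_i=\theta_j$. So $\theta=\eta(\rho(C),\tau)$ for some $\tau$. The last row gives $H_{y_k}(a_t)=\tau-\lambda_{kt}(\rho(C))$. ∎

**Weights.** The edges in the following table are called *long*, and all other edges *short*. The second column shows the sets $I_{s(\xi)}$ which we will realize.

| long edge | interior nodes of critical paths |
|---|---|
| $x\to y$, a tied pair of type $\{w,w'\}$ | $\{w,w'\}$ |
| $o\to y_k$ | $\{a_t:\lambda_{kt}(\xi)=0\}$ |
| $u\to z$ for $u\in\{o,a_0\}$ | $\{a_r\}$ |
| $u\to z'$ for $u\in S\cup\{b,b'\}$ | $\{a_0\}$ |

Fix $\xi\in P$ and let $\eta=\eta(\xi,1)$. To each main node $v$ we assign a vector $h_v\in\mathbb R^W$, written as $(h_v(b),h_v(b'),h_v(a_t))$:
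$$h_o=0,\quad h_{e_i}=(0,\eta_i,\eta_i),\quad h_{e_i'}=(0,0,\eta_i),\quad h_{g_{ijl}}=(0,\eta_i,\eta_l),\quad h_{y_k}=(0,0,1-\lambda_{kt}(\xi)).$$
For every link of type $\{w,w'\}$, the difference $h_v(w')-h_v(w)$ is the same at both ends. Let $\mu\ge1$ be the largest absolute value of an entry of these vectors.

For a link with ends $v,y'$ and type $\{w,w'\}$, let $\chi$ be the indicator vector of $W\setminus\{w,w'\}$. Its auxiliary nodes receive $h_x:=h_{y'}+5\mu\chi$ and, if $v=o$, also $h_y:=-5\mu\chi$. All entries now have absolute value at most $6\mu$. For each tied pair $(x,y)$, the vector $h_y-h_x$ attains its maximum exactly on the type of the pair. Indeed, its two entries there are equal and at least $-2\mu$, while all others are at most $-3\mu$.

Let $N:=300n\mu$. The matrix $s(\xi)$ gives weight $-3N$ to each long edge and weight $-N+\gamma_{uv}$ to each short edge $u\to v$, where
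$$\gamma_{xw}=-h_x(w),\qquad\gamma_{wy}=h_y(w)\qquad(x\in S,\ w\in W,\ y\in T),\qquad\gamma_{a_rz}=\gamma_{a_0z'}=0,\tag{3.1}$$
$$\gamma_{a_{r+1}z}=-60\mu,\qquad\gamma_{zv}=-30\mu(n+1-v)\quad(v>z),\qquad\gamma_{uv}=-20\mu\ \text{ otherwise.}\tag{3.2}$$
The map $s$ is continuous, takes values in $U$, and satisfies $\rho(s(\xi))=\xi$.

**Lemma 3.3.** *For $s(\xi)$, every short edge is the unique critical path between its ends. The critical paths between the ends of a long edge are the paths with two edges whose midpoint is listed in the table.*

*Proof.* Short edges have weights in $[-1.1N,-0.9N]$, which proves the first claim. The listed paths have weight at least $-2.2N$. A path with a long edge or with at least three edges has weight at most $-2.7N$. It remains to compare the sums of $\gamma$ along paths with two short edges. Note that all values in (3.2) are at most $-20\mu$.

- From $x\in S$ to $y\in T$, a midpoint $w\in W$ gives $h_y(w)-h_x(w)\ge-12\mu$, and any other midpoint gives at most $-40\mu$. This settles the tied pairs. It also settles $(o,y_k)$, because $\lambda_{kt}(\xi)\ge0=\lambda_{k0}$.
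- From $x\in S$ to $z$ or $z'$, the listed midpoint gives at least $-6\mu$, and any other at most $-14\mu$.
- From $u\in W$ to $z$ or $z'$, the listed midpoint gives $-20\mu$, and any other at most $-40\mu$. ∎

In particular, $\nu:=\nu_{s(\xi)}$ does not depend on $\xi$. The only edges of a critical DAG whose presence can depend on $\xi$ are the edges $o\to y_k$. We now show that no separation statement can distinguish the individual ties at these edges.

**Lemma 3.4.** *Let $u<v$, and let $[u\perp v\mid L]$ belong to $\mathcal M(s(\xi'))$ for some $\xi'\in P$. Then for every $\xi\in P$ the edge $o\to y_k$ is absent from $\mathcal G^*_{s(\xi),L}$ if and only if*
$$a_0\in L,\qquad\text{or}\qquad v=z\ \text{ and }\ k\in J(\xi).$$

*Proof.* The edge $u\to v$ must be long. If $v\ne z$, then all edges from $u$ to $A$, within $A$, and from $A$ to $v$ are short. The paths $u\to a_t\leftarrow a_{t-1}\to v$ force $L\cap A$ to be an initial segment of $A$. Such a segment meets $I_{s(\xi)}(o,y_k)$ exactly when it contains $a_0$.

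If $v=z$, then $a_r\in L$, since otherwise the edge $u\to z$ is connecting. The paths $u\to a_r\leftarrow a_t\to z$ for $1\le t<r$ then force $a_1,\dots,a_r\in L$. The claim follows because $\lambda_{k,r+1}=\lambda_{kr}$. ∎

Consequently, $J(\xi')\subseteq J(\xi)$ implies $\mathcal M(s(\xi'))\subseteq\mathcal M(s(\xi))$. We may therefore define $M_J:=\mathcal M(s(\xi))$ for any $\xi\in P_J$.

To control arbitrary realizations of these maxoids, we use statements which detect ties. A *probe* is a statement $[x\perp\zeta\mid(S\setminus x)\cup B\cup y]$ of one of two kinds:

(i) $\zeta=z'$, the pair $(x,y)$ is tied, and $B\subseteq W$ meets $A$ in a nonempty initial segment;

(ii) $\zeta=z$, $(x,y)=(o,y_k)$ and $B=W\setminus a_0$.

If $\nu_C=\nu$, then every short edge is the unique $C$-critical path between its ends, so it occurs in every critical DAG of $C$.

**Lemma 3.5.** *Suppose that $\nu_C=\nu$. If $B$ meets $I_C(x,y)$, then the probe belongs to $\mathcal M(C)$. Otherwise $x\to y\leftarrow\zeta$ is a connecting path.*

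*Proof.* Since $\nu(x,y)\in W$, the set $I_C(x,y)$ is disjoint from $S$. This gives the second claim.

Now let $B$ meet $I_C(x,y)$. All nodes before $x$ are in the conditioning set, so a connecting path starts with an edge out of $x$. The edge $x\to y$ is absent by assumption, and $x\to\zeta$ is absent because $\nu(x,\zeta)\in B$. The path must therefore be $x\to\ell\leftarrow q\to\zeta$ with $\ell\in B$ and $q\in W\setminus B$. As $q<\ell$, we have $q\in\{b,b'\}$ in case (i) and $q=a_0$ in case (ii). In both cases $\nu(q,\zeta)\in B$, so $q\to\zeta$ is absent. ∎

By Lemmas 3.3 and 3.5, all $M_J$ contain the same prefix statements and the same probes of kind (i). The $k$-th probe of kind (ii) lies in $M_J$ exactly when $k\in J$. Hence
$$M_J\subseteq M_{J'}\iff J\subseteq J'.\tag{3.3}$$

**Lemma 3.6.** *Suppose that $\mathcal M(C)$ agrees with the maxoids $M_J$ on all prefix statements and all probes of kind (i). Let $\xi:=\rho(C)$. Then $\nu_C=\nu$, $C\in U$, $\xi\in P$, $\mathrm{Crit}(s(\xi))\subseteq\mathrm{Crit}(C)$, and*
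$$I_C(o,y_k)\cap W=\{a_t:\lambda_{kt}(\xi)=0\}.$$
*In particular, the $k$-th probe of kind (ii) lies in $\mathcal M(C)$ exactly when $k\in J(\xi)$.*

*Proof.* The prefix statements give $\nu_C=\nu$. So the short edges are critical, and so is $u\to\nu(u,v)\to v$ for each long edge $u\to v$.

Let $(x,y)$ be tied of type $\{w,w'\}$ with $w<w'$, so that $w\in\{b,b'\}$. By Lemma 3.5, a set $B$ as in (i) meets $I_C(x,y)$ if and only if it meets $\{w,w'\}$. We apply this to

- $\{a_0\}$, if $w'=a_0$;
- $\{a_0,\dots,a_{t-1}\}$ and $\{a_0,\dots,a_t\}$, if $w'=a_t$ with $t\ge1$;
- $\{a_0\}$ and $\{b',a_0\}$, if $w'=b'$.

In each case $w'\in I_C(x,y)$. Thus $x\to w\to y$ and $x\to w'\to y$ are both critical, and $C\in U$.

The path $o\to a_0\to y_k$ is critical. By Lemma 3.2, $\lambda_{kt}(\xi)\ge0$, with equality exactly when $o\to a_t\to y_k$ is critical. The remaining claims follow from Lemmas 3.3 and 3.5. ∎

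*Proof of Theorem 3.1.* (a) In view of (3.3), it suffices to prove
$$M_{J_0}\subseteq\mathcal M(C)\subseteq M_{[m]}\implies\mathcal M(C)=M_{J(\rho(C))}.\tag{3.4}$$
Lemma 3.6 applies to such a $C$. With $\xi=\rho(C)$, it gives $M_{J(\xi)}\subseteq\mathcal M(C)$ by (2.1).

Suppose that $[u\perp v\mid L]\in\mathcal M(C)\setminus M_{J(\xi)}$, where $u<v$. This statement has a connecting path for $s(\xi)$ and none for $s(0)$. By Lemma 3.4, we have $v=z$ and $a_0\notin L$, and the path uses an edge $o\to y_k$ with $k\notin J(\xi)$. Since $y_k$ comes after both endpoints, it is the collider, so $y_k\in L$. If $u=a_0$, then $a_0\to y_k\leftarrow z$ is connecting for $C$. Hence $u=o$.

As $o\to y_k\leftarrow z$ is not connecting for $C$, there is a node $w\in L\cap I_C(o,y_k)$. We have $\nu(o,y_k)=a_0$ and $I_C(o,y_k)\cap W=\{a_0\}$, while $a_0,z\notin L$. So $w>z$. If $o\to w$ is short, then $o\to w\leftarrow z$ is connecting for $C$, a contradiction. If $o\to w$ is long, then some critical path from $o$ to $y_k$ passes through $w':=\nu(o,w)\in W$ and then through $w$. Thus $w\in I_C(w',y_k)$. This is impossible because $w'\to y_k$ is short, and (3.4) follows.

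(b) Let $C\in\mathcal R(M_J)$ and $\xi=\rho(C)$. By (3.3) and (3.4), $\xi\in P_J$. By Lemma 3.6 and (2.2), all matrices $(1-t)C+t\,s(\xi)$ with $0<t\le1$ have the same critical paths as $s(\xi)$. They therefore lie in $\mathcal R(M_J)$, and they define the deformation retraction.

(c) If $C''$ lies strictly between two points $C,C'$ of the fiber over $\xi$, then $\mathrm{Crit}(s(\xi))\subseteq\mathrm{Crit}(C'')\subseteq\mathrm{Crit}(C)$. So the fiber is convex by (2.1).

The fiber is contained in $U\cap\rho^{-1}(\xi)$. By Lemma 3.2, every tie between critical paths of $s(\xi)$ persists on this affine space. The fiber thus contains a neighborhood of $s(\xi)$ in it, and has dimension $\delta:=\dim(U\cap\ker\rho)$.

Finally, all data were given by explicit formulas of polynomial size. ∎

## 4. Topology, Order and Complexity

We can now prove the theorems of the introduction.

**Theorem 4.1.** *Let $P$, $Q$ and $\varphi$ be as in the first theorem of the introduction. Then Theorem 3.1 holds with $Q$ in place of $\mathcal J$ and the sets $P_q$ in place of the sets $P_J$.*

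*Proof.* For each face $\sigma$ of $P$, choose an integer linear form $\lambda_\sigma$ which is nonnegative on $P$ and vanishes there exactly on $\sigma$. Put
$$F_q:=\min\{\lambda_\sigma:\varphi(\sigma)\ge q\}\qquad(q\in Q),$$
repeating forms so that all minima have the same number of terms. Every facet occurs in some $F_q$, so the inequalities $F_q\ge0$ define $P$.

Let $\xi$ lie in the relative interior of $\sigma$. Then $F_q(\xi)=0$ if and only if some face $\sigma'\supseteq\sigma$ has $\varphi(\sigma')\ge q$. Since $\varphi$ reverses inclusions, this is equivalent to $\varphi(\sigma)\ge q$. So $J(\xi)$ is the principal order ideal of $\varphi(\sigma)$. This identifies $\mathcal J$ with $Q$, and the two partitions of $P$ with each other. ∎

**Corollary 4.2.** *Every nonempty finite simplicial complex $\Delta$ is homotopy equivalent to the realization space of a maxoid of some $K_n$.*

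*Proof.* Let $\Delta$ have vertex set $[d]$ and take $P=\mathbb R^d_{\ge0}$. Label the origin by $2$, the faces whose support is a nonempty face of $\Delta$ by $1$, and all other faces by $0$. This labeling reverses inclusions, and $P_1\cong|\Delta|\times\mathbb R_{>0}$. ∎

**Corollary 4.3.** *Every finite poset $Q$ with a least and a greatest element is isomorphic to an interval in the maxoid poset of some $K_n$. In particular, maxoid posets are in general neither lattices nor graded.*

*Proof.* Take $P=\mathbb R^Q_{\ge0}$. Send $P$ to the least element, the facet $\{\xi_q=0\}$ to $q$, and all smaller faces to the greatest element. ∎

The *solution graph* of a Boolean formula has the satisfying assignments as vertices, and two of them are adjacent if they differ in one variable. Gopalan, Kolaitis, Maneva and Papadimitriou [10, Theorem 2.9] proved that it is PSPACE-complete to decide whether two given solutions of a 3-CNF formula lie in the same component of this graph. The set $P_J$ in the next proof is a conical version of the cubical solution space studied by Schnider and Weber [13].

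**Theorem 4.4.** *Given a DAG and rational weight matrices $C,C'$ with the same maxoid $M$, it is PSPACE-complete to decide whether they lie in the same component of $\mathcal R(M)$. Given $C$, it is NP-hard to compute $\dim\mathcal R(\mathcal M(C))$. Both hardness results hold for complete DAGs.*

*Proof.* Two points of $\mathcal R(M)$ lie in the same component exactly when their cones are joined by a sequence in $\Phi^{-1}(M)$ whose consecutive members are comparable. Each cone is defined by inequalities with coefficients in $\{0,\pm1\}$, so it has a rational relative interior point of polynomial size. On such points, comparability of cones and equality of maxoids can be tested in polynomial space by running through all paths and all statements. We guess the sequence one cone at a time, and Savitch's theorem places the problem in PSPACE.

For hardness, take a 3-CNF formula and discard all clauses containing two opposite literals. Use one coordinate $\xi_\alpha$ for each literal $\alpha$, and the functions
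$$F_0=\min(0,\min_\alpha\xi_\alpha),\qquad F_\kappa=\min_{\alpha\in\kappa}\xi_\alpha\ \text{ for each clause }\kappa,\qquad F_x=\xi_x+\xi_{\neg x}\ \text{ for each variable }x.$$
Then $P$ is the nonnegative orthant. Let $J$ consist of $0$ and the clauses. Declaring $\alpha$ true when $\xi_\alpha=0$ turns each $\xi\in P_J$ into a consistent partial assignment which satisfies every clause. Its completions form a subcube of the solution graph. This subcube can only grow under a small perturbation of $\xi$ within $P_J$, so the component containing it is locally constant on $P_J$.

Conversely, each solution determines a $0/1$-point of $P_J$, and the segment between the points of two adjacent solutions stays in $P_J$. Thus two solutions are connected if and only if their points are connected in $P_J$. Applying $s$ completes the reduction, by Theorem 3.1(b).

For the dimension, take a graph with one coordinate per vertex. Use $F_0$ as above and $\min(\xi_u,\xi_v)$ for each edge $uv$. The set $P_{J(0)}$ consists of the nonnegative vectors whose support is independent. By Theorem 3.1(c), $\dim\mathcal R(\mathcal M(s(0)))-\delta$ is the independence number of the graph. ∎

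## 5. Faithful Max-Linear Distributions

Fix innovations in (1.1) with strictly positive densities on $\mathbb R$. Let $\mathcal I(C)$ be the set of elementary CI statements which hold for $X$. By [2, Theorem 5.14],
$$\mathcal M(C)\subseteq\mathcal I(C)\quad\text{for every }C.$$
The inclusion can be strict, and an exact criterion in terms of tropical eigenvalues is given in [2, Theorem 6.18]. We need only a sufficient condition for dependence, which we prove directly in Appendix A. For fixed $C$ and $L$, write $p\Rightarrow v$ if $p=v$ or $p\to v$ is an edge of $\mathcal G^*_{C,L}$.

**Lemma 5.1.** *Let $i,j\notin L$ be distinct. Then $[i\perp j\mid L]\notin\mathcal I(C)$ in each of the following cases.*

*(a) Some $p\notin L$ satisfies $p\Rightarrow i$ and $p\Rightarrow j$.*

*(b) There are $p,q\notin L$ and $\ell\in L$ with $p\Rightarrow i$, $p\Rightarrow\ell$, $q\Rightarrow\ell$, $q\Rightarrow j$ and*
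$$c^*_{pi}+c^*_{q\ell}>c^*_{qi}+c^*_{p\ell},\qquad c^*_{qj}+c^*_{p\ell}>c^*_{pj}+c^*_{q\ell}.$$

**Theorem 5.2.** *In the setting of Theorem 3.1, $\mathcal I(s(\xi))=M_J$ for all $\xi\in P_J$. Moreover, $s\circ\rho$ is a retraction of $\{C:\mathcal I(C)=M_J\}$ onto $s(P_J)$.*

*Proof.* Let $u<v$ be connected given $L$ for the matrix $s(\xi)$, and write $I=I_{s(\xi)}$. We may assume that Lemma 5.1(a) does not apply. Then $u\to v$ is long, and there are $p,q\notin L$ and $\ell\in L$ with $p\Rightarrow u$, $p\Rightarrow\ell$, $q\Rightarrow\ell$ and $q\Rightarrow v$. All edges into $u$ are short, so $q\not\Rightarrow u$ forces $q>u$. Since $p\not\Rightarrow v$, the edge $p\to v$ is long and $I(p,v)$ meets $L$.

Call a pair $(q',\ell')$ with $q'\notin L$ and $\ell'\in L$ *good* if $q'>u$, $p\Rightarrow\ell'$, $q'\Rightarrow\ell'$, $q'\Rightarrow v$ and
$$c^*_{q'v}+c^*_{p\ell'}>c^*_{pv}+c^*_{q'\ell'}.\tag{5.1}$$
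As $c^*_{q'u}=-\infty$, a good pair allows us to apply Lemma 5.1(b). If $q'\to v$ and $p\to\ell'$ are short, then (5.1) is automatic: its left side is at least $-2.2N$ and its right side at most $-2.7N$.

*Case 1: $\ell>v$.* We have $v\notin I(p,\ell)$, since otherwise $I(p,v)\subseteq I(p,\ell)$. So $(v,\ell)$ is good. From now on assume $q<\ell<v$.

*Case 2: $q\to v$ is long.* If $q\notin S$, then $v\in\{z,z'\}$ and $I(q,v)=I(p,v)$, contrary to $q\Rightarrow v$. So $p,q\in S$. For $\ell'\in I(p,v)\cap L$, inequality (5.1) with $q'=q$ says that $\ell'\notin I(q,v)$. Hence $(q,\ell')$ is good.

*Case 3: $q\to v$ and $p\to\ell$ are short.* Then $(q,\ell)$ is good.

*Case 4: $p\to\ell$ is long.* Now $p$ has two long outgoing edges, so $p\in S$, and $v>\ell\ge z$. For any two long edges out of $p$, the corresponding values of $c^*$ differ by at most $24\mu$. We use the weights in (3.2).

- If $z\notin L$, then $(z,\ell)$ is good, because $c_{zv}-c_{z\ell}\ge30\mu$.
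- If $z,a_r\in L$, then $\ell\ne z$, so $v\in T$ and $u\in S$. The node $w=\nu(p,\ell)\in\{b,b',a_0\}$ is not in $L$, and $(w,a_r)$ is good.
- If $z,a_{r+1}\in L$ and $a_r\notin L$, then $(a_r,a_{r+1})$ is good.
- If $z\in L$ and $a_r,a_{r+1}\notin L$, then $(a_{r+1},z)$ is good. When $p\to z$ is long, this follows from $c_{a_{r+1}v}-c_{a_{r+1}z}\ge40\mu$.

This proves the first claim.

Now let $\mathcal I(C)=M_J$. By Lemmas 2.2 and 5.1(a), $\mathcal M(C)$ and $\mathcal I(C)$ contain the same prefix statements, so $\nu_C=\nu$. If a probe is not in $\mathcal M(C)$, then Lemma 3.5 shows that $B\cap I_C(x,y)=\emptyset$ and that $x\to y\leftarrow\zeta$ is connecting. We have $\zeta\notin I_C(x,y)$, since otherwise $\nu(x,\zeta)\in B\cap I_C(x,y)$. So Lemma 5.1(b) applies with $p=x$ and $q=\zeta$, and the probe is not in $\mathcal I(C)$. Thus $\mathcal M(C)$ and $M_J$ agree on all probes, and Lemma 3.6 gives $\rho(C)\in P_J$. ∎

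**Remark 5.3.** Theorem 5.2 carries the PSPACE-hardness in Theorem 4.4 over to the sets of weights with a prescribed probabilistic CI structure. It also shows that the homology of any finite simplicial complex is a direct summand of the homology of such a set. For these sets we obtain only a retraction, and we do not know whether it is a homotopy equivalence.

## Appendix A. Proof of Lemma 5.1

Solving (1.1) gives $X_v=\max_u(c^*_{uv}+Z_u)$. Let $\Gamma\subseteq\mathbb R$ be the countable group generated by the edge weights. Almost surely no two innovations differ by an element of $\Gamma$. Then the maximum is attained at a unique $u$, the *origin* of $v$. Two nodes have the same origin exactly when their values differ by an element of $\Gamma$. If $u$ is the origin of $v$, then it is also the origin of every $k\in I_C(u,v)\cup\{u\}$, because
$$X_v\ge X_k+c^*_{kv}\ge Z_u+c^*_{uk}+c^*_{kv}=X_v.$$

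We first construct a reference point in the space of innovations.

- In case (a), put $z_p=0$, $L'=L$ and $Y=\{i,j\}$.
- In case (b), where $p\neq q$, put $z_p=-c^*_{p\ell}$, $z_q=-c^*_{q\ell}$, $L'=L\setminus\ell$ and $Y=\{i,j,\ell\}$.

Let all other coordinates of $z$ be sufficiently negative, and put $m_v:=\max_u(c^*_{uv}+z_u)$. In case (b) we have $m_\ell=0$, $m_i=c^*_{pi}-c^*_{p\ell}$ and $m_j=c^*_{qj}-c^*_{q\ell}$. The inequality $m_k+c^*_{kv}\le m_v$ always holds, and the hypotheses make it strict for $k\in L'$ and $v\in Y$. Obtain $\bar z$ from $z$ by setting $\bar z_k:=m_k+k\varepsilon$ for $k\in L'$, with $\varepsilon>0$ small. At $\bar z$, each $k\in L'$ is the unique maximizer for $X_k$, and is not a maximizer for any node of $Y$.

(a) Near $\bar z$, the node $p$ is the origin of $i$ and $j$ and of no node in $L$. So the event
$$X_i-X_j\in\Gamma\quad\text{and}\quad X_i-X_k\notin\Gamma\ \text{ for all }k\in L\tag{A.1}$$
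has positive probability.

Choose $X_j'=f(X_L,\Upsilon)$, with $\Upsilon$ uniform and independent of $Z$, so that $(X_j',X_L)$ has the law of $(X_j,X_L)$. If the CI statement held, replacing $X_j$ by $X_j'$ would not change the probability of (A.1). On the modified event, the origin $u$ of $i$ is not the origin of any node in $L$. Hence $X_j'$ agrees there with a function of $\Upsilon$ and the innovations other than $Z_u$, and $Z_u$ lies in a countable set determined by these variables. For each $u$ this has probability zero, a contradiction.

(b) We may assume that (a) does not apply. Let $E_i$ be the event $X_i-X_\ell=m_i$, and define $E_j$ in the same way. Lower $\bar z_q$ by $1$. Near the resulting point, $X_k=Z_k$ for $k\in L'$, $X_\ell=c^*_{p\ell}+Z_p$, and $E_i$ holds. Lowering $\bar z_p$ instead gives the same conclusion with $q$ and $E_j$.

Hence there is a neighborhood $O\subseteq\mathbb R^L$ of the point $(\bar z_{L'},0)$ on which Lebesgue measure is absolutely continuous with respect to both $\Pr(E_i,\,X_L\in\cdot\,)$ and $\Pr(E_j,\,X_L\in\cdot\,)$. So $\Pr(E_i\mid X_L=x)$ and $\Pr(E_j\mid X_L=x)$ are both positive for Lebesgue-almost every $x\in O$. Almost every such $x$ also satisfies $x_k-x_\ell\notin\Gamma$ for all $k\in L'$.

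If the CI statement held, then with positive probability $E_i$ and $E_j$ would both occur while $X_k-X_\ell\notin\Gamma$ for all $k\in L'$. In that event $i$, $j$ and $\ell$ have a common origin $u$ which is not the origin of any node in $L'$. Therefore $I_C(u,i)\cup\{u\}$ avoids $L'$. It also avoids $\ell$, since
$$c^*_{ui}-c^*_{u\ell}=m_i=c^*_{pi}-c^*_{p\ell}>c^*_{\ell i}.$$
Thus $u\notin L$ and $u\Rightarrow i$. By symmetry $u\Rightarrow j$, so (a) applies, a contradiction. ∎

## References

[1] C. Améndola and K. Ferry. Tropical combinatorics of max-linear Bayesian networks. arXiv:2411.10394.

[2] C. Améndola, C. Klüppelberg, S. Lauritzen and N. M. Tran. Conditional independence in max-linear Bayesian networks. *Ann. Appl. Probab.* 32 (2022), 1–45. Numbering as in arXiv:2002.09233.

[3] C. Améndola, B. Hollering and F. Nowell. A PC algorithm for max-linear Bayesian networks. arXiv:2508.13967.

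[4] C. Améndola, B. Hollering, S. Sullivant and N. Tran. Markov equivalence of max-linear Bayesian networks. *Proc. UAI* (2021), 1746–1755.

[5] T. Boege. *The Gaussian Conditional Independence Inference Problem.* PhD thesis, OvGU Magdeburg, 2022.

[6] T. Boege, K. Ferry, B. Hollering and F. Nowell. Polyhedral aspects of maxoids. arXiv:2504.21068.

[7] G. Bodwin. On the structure of unique shortest paths in graphs. *Proc. SODA* (2019). arXiv:1804.09745.

[8] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *Proc. UAI* (1995), 87–98.

[9] N. Gissibl and C. Klüppelberg. Max-linear models on directed acyclic graphs. *Bernoulli* 24 (2018), 2693–2720.

[10] P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.* 38 (2009). Numbering as in arXiv:cs/0609072.

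[11] H. Günzel. The universal partition theorem for oriented matroids. *Discrete Comput. Geom.* 15 (1996).

[12] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry – Rohlin Seminar*, Lecture Notes in Math. 1346, Springer, 1988.

[13] P. Schnider and S. Weber. A topological version of Schaefer's dichotomy theorem. arXiv:2307.03446.

[14] N. M. Tran. Enumerating polytropes. *J. Combin. Theory Ser. A* 151 (2017).
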